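# Exclusive Sparsity Norm Minimization with Random Groups Is Less Even Than the LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The exclusive sparsity norm is meant to spread the nonzeros of a solution evenly over groups. When no groups are given, Huang and Liu (2015) draw $m$ of them at random and prove that the $s$ true features are evenly spread once $s\gg m\log m$. We ask whether the nonzeros of the *solution* are evenly spread too. We consider Gaussian regression with $n$ features, a strong signal, and tunings that admit at least a constant fraction of false positives. There are two results. 1) The solution is asymptotically even if and only if $s\gg m\log m\,\log^2(n/s)$. Throughout the range of $m$ considered, it is less even than the LASSO, which never sees the groups. At the recommended $m\asymp s/\log s$, almost all false positives fall into a vanishing fraction of the groups. 2) We find the asymptotic variance of the group counts for every penalty $\sum_g\|\mathbf w_g\|_1^p$ with $1<p\le2$. The most even solution is obtained at an explicit exponent $p=1+\Theta(1/\log(n/s))$, and it improves on the LASSO by a constant factor.

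## 1 Introduction

For a partition $\mathcal G$ of $\{1,\dots,n\}$ into $m$ groups, the exclusive sparsity norm is
$$\|\mathbf w\|_e=\Big(\sum_{g\in\mathcal G}\|\mathbf w_g\|_1^2\Big)^{1/2}.$$
Let $\mathbf y=X\mathbf w^*+\boldsymbol\epsilon$, where all entries of $X\in\mathbb R^{N\times n}$ and $\boldsymbol\epsilon\in\mathbb R^N$ are independent standard Gaussians. We study
$$\hat{\mathbf w}=\operatorname*{argmin}_{\mathbf w}\ \frac12\|\mathbf y-X\mathbf w\|^2+\frac\lambda p\sum_{g\in\mathcal G}\|\mathbf w_g\|_1^p,\qquad 1<p\le 2. \tag{1}$$
The case $p=2$ is the exclusive LASSO (E-LASSO), and the endpoint $p=1$ is the LASSO.

Huang and Liu (2015) proposed a uniformly random partition into groups of equal size. Their Theorem 5 bounds the ratio between the largest and smallest number of true features in a group. That theorem applies to any set chosen independently of the groups, including the support of the LASSO. A certain amount of evenness therefore comes for free. *With random groups, does the exclusive sparsity norm spread the nonzeros more evenly than chance?*

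Our first contribution is a negative answer with sharp thresholds (Theorem 5). Put $L=\log(n/s)$. Under the assumptions of Section 4.1:

- the max/min ratio of the group counts tends to $1$ exactly when $s\gg mL^2\log m$, and even then it does so more slowly than for the LASSO;
- when $s\asymp mL^2$, the numbers of false positives in the groups are asymptotically log-normal;
- when $s\ll mL^2$, almost all false positives lie in $o(m)$ groups.

The cause is overcorrection. The norm gives group $g$ a threshold proportional to $\|\hat{\mathbf w}_g\|_1$, so a group with less signal admits more features. But the threshold lies about $\sqrt{2L}$ standard deviations into the Gaussian tail. A small relative deficit $\delta$ of signal thus multiplies the number of false positives by about $e^{2L\delta}$.

Our second contribution identifies the right amount of correction (Theorem 6). We determine the exponent $p$ that minimizes the variance of the group counts, and the value of that minimum.

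**Notation**

- $S$ is the support of $\mathbf w^*$, $s=|S|$, and $s_e=\|\mathbf w^*\|_1^2/\|\mathbf w^*\|^2\le s$.
- $k=s/m$, $d=n/m$, $k_g=|g\cap S|$ and $d_g=|g\setminus S|$.
- $\hat{\mathbf u}=\mathbf y-X\hat{\mathbf w}$ is the residual.
- $K_g$ and $F_g$ count the nonzeros of $\hat{\mathbf w}$ in $g$ and in $g\setminus S$. Their totals are $K$ and $F$, and $\rho=\max_gK_g/\min_gK_g$.
- $G$ is a standard Gaussian variable, $\psi(t)=\mathbb P(|G|>t)$, and $\operatorname{soft}(x,t)=\operatorname{sgn}(x)(|x|-t)_+$.
- Limits are taken as $n\to\infty$, and $a\sim b$ means $a/b\to1$. "With high probability" means with probability tending to $1$. The constant $C$ may change from line to line.

**Organization** Section 2 discusses earlier work. Section 3 counts false positives for a fixed partition, Section 4 treats random groups, and Section 5 concludes. The proofs are collected in the Supplemental Materials.

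## 2 Related Work

The penalties in (1) are among the mixed norms of Kowalski (2009). Zhou et al. (2010) and Kong et al. (2014) used $p=2$ for feature selection. Obozinski and Bach (2012) derived these norms as tight convex relaxations of the constraint that each group has at most one nonzero. For given groups, Campbell and Allen (2017) proved prediction bounds and Gregoratti et al. (2021) proved signed support consistency. Chew et al. (2026) obtained faster error rates and recovery guarantees after thresholding. These results do not describe how false positives are shared among the groups.

The closest works concern random groups. Huang and Liu (2015) analyze the true features only. Sun et al. (2020) observe in experiments that irrelevant features are selected more often from groups with no true feature, and they add artificial features to counter this. In our setting every group contains between $k/2$ and $3k/2$ true features, with $k\to\infty$, and the imbalance still diverges. We know of no earlier asymptotics for the group counts of (1) under random grouping.

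Regression with a Gaussian design is known to resemble Gaussian denoising (Bayati and Montanari, 2012; Miolane and Montanari, 2021; Celentano et al., 2023; Bellec and Zhang, 2023). We need a form of this principle that controls counts in all groups at once when $s\ll n$. We derive it by the Kac–Rice method, which Maillard et al. (2020) and Asgari et al. (2025) applied to empirical risks.

## 3 False Positives in Each Group

### 3.1 Preliminary Results

The following auxiliary lemma transfers rare events from a Gaussian vector to the regression problem.

**Lemma 1.** *Let $R:\mathbb R^n\to\mathbb R$ be convex, and suppose that $\frac12\|\mathbf y-X\mathbf w\|^2+R(\mathbf w)$ almost surely has a unique minimizer $\hat{\mathbf w}$. Let $\omega$ be uniform on $[\sqrt N,\sqrt N+1]$ and independent of the data. Put*
$$\hat r=\sqrt{1+\|\hat{\mathbf w}-\mathbf w^*\|^2},\qquad \mathbf z=\frac{X^\top\hat{\mathbf u}}{\|\hat{\mathbf u}\|}+\omega\,\frac{\hat{\mathbf w}-\mathbf w^*}{\hat r}.$$
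*For $M\ge\sqrt N+1$, let $\mathcal E_M$ be the event that $\|\hat{\mathbf u}\|<M$ and $\max(\hat r,\|X^\top\hat{\mathbf u}\|)<M\|\hat{\mathbf u}\|$. Then every Borel set $\mathcal B\subset\mathbb R^n$ satisfies*
$$\mathbb P(\mathbf z\in\mathcal B,\ \mathcal E_M)\le 11M^7\,\mathbb P(\mathcal N(0,I_n)\in\mathcal B).$$

### 3.2 Fixed Groups

Define the threshold of a group and its predicted number of false positives by
$$t_g=\frac{\lambda\|\hat{\mathbf w}_g\|_1^{p-1}}{\|\hat{\mathbf u}\|},\qquad \Lambda_g=d_g\psi(t_g),\qquad \Lambda=\sum_g\Lambda_g .$$
For a vector $\mathbf z$, put
$$H_g(t)=|\{j\in g\setminus S:|z_j|>t\}|,\qquad \xi_g(t)=H_g(t)-d_g\psi(t),\qquad \zeta_g=\sum_{j\in g\cap S}\operatorname{sgn}(w_j^*)z_j .$$

**Lemma 2.** *Fix $A,B>0$ and any partition, and suppose $N,\|\mathbf w^*\|,\lambda,1/\lambda\le n^B$. The solution of (1) is almost surely unique. There is $C=C(A,B)$ such that, for large $n$, with probability at least $1-n^{-A}$ there are $\tau>0$ and $\mathbf z$ with*
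$$\hat w_j=\operatorname{soft}(w_j^*+\tau z_j,\ \tau t_g)\quad(j\in g),\qquad \tfrac14\le N\tau^2\le 1+\|\hat{\mathbf w}-\mathbf w^*\|^2, \tag{2}$$
*and with the following properties.*

*(a) $\|\mathbf z\|_\infty\le C\sqrt{\log n}$, and $|\zeta_g|\le C\sqrt{k_g\log n}$ for all $g$.*

*(b) $|\xi_g(t)-\xi_g(t')|\le C\sqrt{d_g|\psi(t)-\psi(t')|\log n}+C\log n$ for all $g$ and all $t,t'\in[0,\infty]$.*

*(c) For all thresholds $(t'_g)$, $\sum_g|\xi_g(t'_g)|\le C(\sqrt{I\ell}+\ell)$, where $I=\sum_gd_g\psi(t'_g)$ and $\ell=m\log(2+I/m)+\log n$.*

*(d) $\mathbf z$ avoids any one prescribed set of Gaussian measure at most $n^{-C}$.*

In particular, $F_g=H_g(t_g)=\Lambda_g+O(\sqrt{\Lambda_g\log n}+\log n)$ in all groups simultaneously. It remains to understand the thresholds.

## 4 Random Grouping Scheme

### 4.1 Setting

From now on, $m$ divides $n$ and $\mathcal G$ is a uniformly random partition into $m$ groups of size $d$, independent of the data. Fix constants $c\in(0,1/2)$ and $B>0$. We assume:

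- **(A1)** $m\to\infty$ and $20\,m\log n\le s\le n^{1-c}$.
- **(A2)** $w_{\min}\le|w_j^*|\le w_{\min}/c$ for all $j\in S$.
- **(A3)** $N\ge C_0\,sL$, where $C_0=C_0(c,B)$ is a large constant. Also $w_{\min}\sqrt N/L^2\to\infty$ and $N,w_{\min}\le n^{1/c}$.
- **(A4)** $\lambda$ is chosen from a fixed set of at most $n^B$ values in $[n^{-B},n^B]$. The rule may depend on the data and the groups, provided that $cs\le F\le sL/c$ with high probability.

The sample size in (A3) has the usual order for sparse recovery. The signal exceeds the noise level $N^{-1/2}$ by a polylogarithmic factor. The exponent $p$ may depend on $n$.

We need a finer description of the random groups than a bound on the max/min ratio.

**Lemma 3.** *Assume (A1). Let $\mathbf b$ be supported on $S$, with positive entries there whose ratios are bounded. Put $G_g=\sqrt m\,(\|\mathbf b_g\|_1-\|\mathbf b\|_1/m)/\|\mathbf b\|$. Each of the following holds with high probability.*

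*(a) $|k_g-k|\le\sqrt{5k\log n}\le k/2$ for all $g$.*

*(b) $\frac1m\sum_gf(G_g)=\mathbb Ef(G)+o(1)$, for any fixed continuous $f$ of at most exponential growth.*

*(c) $\min_gG_g\le-x$, for any given $x\to\infty$ with $x=o(\sqrt{\log m})$. If $\log m=o(k)$, then $\max_gG_g\sim-\min_gG_g\sim\sqrt{2\log m}$.*

The next lemma shows that (A4) can be met with any target in the interior of its range.

**Lemma 4.** *Assume (A1)–(A3), with $B$ large enough in terms of $c$. For every $F_0\in[2cs,\ sL/(2c)]$ there is a rule as in (A4) for which $F\sim F_0$ with high probability.*

Our baseline is an estimator that ignores the groups, such as the LASSO, with $s\le K=O(sL)$ nonzeros. Condition on its support. Chernoff's bound gives $|K_g-K/m|\le\sqrt{5(K/m)\log m}$ for all $g$ with high probability, and Lemma 3(b) applies to the indicator of the support. Hence
$$\rho\le3,\qquad \log\rho=O\Big(\sqrt{\tfrac{m\log m}{s}}\Big),\qquad \sum_g\Big(K_g-\frac Km\Big)^2\sim K. \tag{3}$$

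### 4.2 Evenness of E-LASSO

The two relevant parameters are
$$\gamma=2L\sqrt{m/s_e},\qquad \theta=\gamma\sqrt{2\log m}.$$
By (A2), $s_e\asymp s$.

**Theorem 5.** *Let $p=2$ and assume (A1)–(A4). With high probability all true features are selected, and the following hold.*

*(i) If $\theta=O(1)$, then*
$$\log\rho\ \sim\ \log\frac{s+Fe^{\theta}}{s+Fe^{-\theta}} .$$

*(ii) If $\theta\to\infty$, then $\rho\to\infty$.*

*(iii) If $\gamma\to\gamma_0<\infty$, then the empirical distribution of $(mF_g/F)_{g\in\mathcal G}$ converges to the law of $\exp(\gamma_0G-\gamma_0^2/2)$.*

*(iv) If $\gamma\to\infty$, then for each fixed $\delta\in(0,1)$, the $\lceil\delta m\rceil$ groups with the smallest $\|\mathbf w_g^*\|_1$ contain $(1-o(1))F$ false positives.*

By (i) and (ii), $\rho\to1$ if and only if $s\gg m\log m\,\log^2(n/s)$. Unlike the condition for the true features, this depends on $n$.

Now compare with (3). For bounded $\theta$, E-LASSO has $\log\rho\asymp\theta$, while the baseline has $\log\rho=O(\theta/L)$. For $\theta\to\infty$, E-LASSO has $\rho\to\infty$, while the baseline has $\rho\le3$. So for every $m$ allowed by (A1), E-LASSO makes $\log\rho$ larger by an unbounded factor.

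Finally, take the rule $m=\text{constant}\times s/\log s$ of Huang and Liu, with $n=s^a$ for a fixed $a>1$ and a small enough constant. Then (A1) holds and $\gamma\asymp\sqrt{\log s}$, so this rule falls in case (iv).

### 4.3 The Most Even Exponent

Lowering $p$ weakens the response of a threshold to the signal in its group. The next theorem covers the whole passage from the LASSO to E-LASSO.

**Theorem 6.** *Assume (A1)–(A4), $m/L\to\infty$, $\theta\to0$, and $F=O(s)$ with high probability. For any $p=p_n\in(1,2]$, with high probability,*
$$\sum_g\Big(K_g-\frac Km\Big)^2\ \sim\ K-s_e+\frac{\big(2(p-1)LF-s_e\big)^2}{s_e}.$$

At $p=1$ the right side equals the baseline value $K$. At $p=2$ it is larger by a factor of order $L^2$. For a given $F$, it is below $K$ exactly when $1<p<1+s_e/(LF)$, and it is smallest at
$$p^*=1+\frac{s_e}{2F\log(n/s)}.$$
The minimum is $K-s_e$. By Lemma 4 it is attained asymptotically, with the target $F_0$ in place of $F$.

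If the true coefficients have equal magnitudes, then $s_e=s$ and the minimum is $F$. The best exponent then cancels the whole fluctuation of the true features, and only the sampling noise of the false positives remains.

## 5 Conclusion

In the regime studied here, random grouping balances the true features, and the exclusive sparsity norm amplifies the imbalance that remains. Its solution is less even than one computed without the groups. An exponent slightly above $1$ reverses the comparison, and no exponent in $(1,2]$ gains more than a constant factor.

The results concern the support of the minimizer. Its false positives are small, so thresholding would remove them, and a tuning that recovers $S$ exactly inherits the evenness of $S$. We have not treated correlated features, weak signals or the hinge loss.

## Supplemental Materials: Proofs

We use that $\psi$ is $1$-Lipschitz, together with the Mills ratio bounds
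$$t\le-(\log\psi)'(t)\le t+1\qquad(t\ge0). \tag{4}$$

### Proof to Lemma 1

*Parametrization.* We use Minty's (1962) parametrization of the graph of $\partial R$. For $\mathbf x\in\mathbb R^n$ put
$$\mathbf w=\operatorname{Prox}_R(\mathbf x),\quad \mathbf v=\mathbf x-\mathbf w,\quad \mathbf h=\mathbf w-\mathbf w^*,\quad r=\sqrt{1+\|\mathbf h\|^2},\quad \mathbf u=\mathbf y-X\mathbf w .$$
For almost every $\mathbf x$, the derivative $D$ of $\operatorname{Prox}_R$ exists, is symmetric, and satisfies $0\preceq D\preceq I$. The Lipschitz map $\Phi(\mathbf x)=\mathbf v-X^\top\mathbf u$ vanishes at $\hat{\mathbf x}=\hat{\mathbf w}+X^\top\hat{\mathbf u}$. By Sylvester's identity, its Jacobian determinant is $\det(I-D+D^{1/2}X^\top XD^{1/2})\ge0$.

*The law at a fixed $\mathbf x$.* Let $\mathbf e=(\mathbf h,-1)/r$, so that $\mathbf u=-r[X,\boldsymbol\epsilon]\mathbf e$. Put
$$\beta=\|\mathbf u\|,\qquad \chi=\beta/r,\qquad \tilde{\mathbf a}=(\mathbf a,a_0)=[X,\boldsymbol\epsilon]^\top\mathbf u/\beta.$$
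Split the rows of $[X,\boldsymbol\epsilon]$ along $\mathbf e$ and $\mathbf e^\perp$. This gives three independent objects:

- $\chi=-\langle\tilde{\mathbf a},\mathbf e\rangle$, which has the chi distribution with $N$ degrees of freedom;
- the projection of $\tilde{\mathbf a}$ on $\mathbf e^\perp$, which is standard Gaussian there;
- $W=X^\top X-\mathbf a\mathbf a^\top$, which is Wishart with $N-1$ degrees of freedom and covariance $I-\mathbf h\mathbf h^\top/r^2$.

Since $\beta=a_0-\langle\mathbf a,\mathbf h\rangle$, the pair $(\beta,\mathbf a)$ has density
$$f_{\mathbf x}(\beta,\mathbf a)=c_N\chi^{N-1}(2\pi)^{-n/2}e^{-\|\tilde{\mathbf a}\|^2/2},\qquad c_N^{-1}=2^{N/2-1}\Gamma(N/2).$$
Let $J_{\mathbf x}(\mathbf a)$ be the conditional mean of the Jacobian determinant. It is a polynomial in $\mathbf a$ whose coefficients are bounded uniformly in $\mathbf x$.

*The density of the solution.* Let $\mathcal O=\{(\mathbf x,\beta):\beta<M,\ \max(r,\|\mathbf v\|)<M\beta\}$. This set is open and bounded, and $1/M<\chi<M$ on it. Let $O\subset\mathcal O$ be open, and let $\phi_\eta$ be the uniform density on the ball of radius $\eta$ about $0$.

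A unique minimizer of a convex function is stable under small linear perturbations. So if $(\hat{\mathbf x},\|\hat{\mathbf u}\|)\in O$, every sufficiently small vector has a preimage under $\Phi$ with $(\mathbf x,\|\mathbf u\|)\in O$. Fatou's lemma and the area formula give
$$\mathbb P\big((\hat{\mathbf x},\|\hat{\mathbf u}\|)\in O\big)\le\liminf_{\eta\to0}\int_O\int\phi_\eta(\mathbf v-\beta\mathbf a)J_{\mathbf x}(\mathbf a)f_{\mathbf x}(\beta,\mathbf a)\,d\mathbf a\,d\mathbf x\,d\beta .$$
By bounded convergence, the right side equals $\int_O\Psi$, where $\Psi=\beta^{-n}J_{\mathbf x}(\mathbf a)f_{\mathbf x}(\beta,\mathbf a)$ at $\mathbf a=\mathbf v/\beta$. Outer regularity extends the inequality to Borel subsets of $\mathcal O$.

*The determinant.* For $P,\Sigma\succeq0$, write $\det(P+\kappa\Sigma)=\sum_je_j\kappa^j$, with $e_j\ge0$. If $W'$ is Wishart with $l$ degrees of freedom and covariance $\Sigma$, then for every $\kappa>0$,
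$$\mathbb E\det(P+W')=\sum_{j\le l}\frac{l!}{(l-j)!}\,e_j\le l!\,\kappa^{-l}e^\kappa\det(P+\kappa\Sigma).$$
The equality is classical: reduce to $P=I$ and diagonal $\Sigma$, expand in principal minors, and apply Cauchy–Binet. The inequality uses $\kappa^{l-j}/(l-j)!\le e^\kappa$.

In our case $P=I-D+D^{1/2}\mathbf a\mathbf a^\top D^{1/2}$ and $\Sigma\preceq D$. The rank-one determinant formula then gives
$$J_{\mathbf x}(\mathbf a)\le(N-1)!\,\kappa^{1-N}e^\kappa\,(1+\|\mathbf a\|^2/\kappa)\det(I-D+\kappa D).$$

*Integration.* Choose $\kappa=\omega\chi$, and put $\mathbf z=\mathbf a+\omega\mathbf h/r=(\mathbf v+\kappa\mathbf h)/\beta$. Then
$$\|\mathbf z\|^2\le\|\tilde{\mathbf a}+\omega\mathbf e\|^2=\|\tilde{\mathbf a}\|^2-2\kappa+\omega^2 .$$
The duplication formula gives $c_N(N-1)!=\mathbb E|G|^N\le2(N/e)^{N/2}$. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain $c_N(N-1)!\,\omega^{1-N}e^{\omega^2/2}\le2e\omega$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. On $\mathcal O$ we have $\omega(1+\|\mathbf a\|^2/\kappa)\le2M^3$, so
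$$\Psi\le4eM^3\,\beta^{-n}\det(I-D+\kappa D)\,\varphi(\mathbf z).$$
Multiply by $\mathbf 1\{\mathbf z\in\mathcal B\}$ and integrate over $(\mathbf x,\beta,\omega)$. Replace $\omega$ by $\kappa$, noting that $d\omega\le M\,d\kappa$ and $\kappa<M^2$.

For fixed $(\kappa,\beta)$, the map $\mathbf x\mapsto\mathbf z$ is Lipschitz and strongly monotone, hence injective. Its Jacobian determinant is $\beta^{-n}\det(I-D+\kappa D)$. The whole integral is therefore at most $4eM^3\cdot M\cdot M^2\cdot M\int_{\mathcal B}\varphi$, and $4e<11$. ∎

### Proof to Lemma 2

The KKT conditions of (1) are
$$X_j^\top\hat{\mathbf u}\in\lambda\|\hat{\mathbf w}_g\|_1^{p-1}\,\partial|\hat w_j|\qquad(j\in g). \tag{5}$$

*Uniqueness.* Restrict (1) to vectors supported in a set $J$. By strict convexity, its minimizers share their residual and their group norms, which are thus functions of $(X_J,\mathbf y)$. The residual is nonzero, since otherwise (5) forces $\mathbf w=0$ and $\mathbf y=0$. For $j\notin J$, the column $X_j$ has a density given $(X_J,\mathbf y)$. So almost surely $|X_j^\top\mathbf u|\ne\lambda\|\mathbf w_g\|_1^{p-1}$ at these values, for all $J$ and all $j\notin J$.

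It follows that all minimizers of the full problem have the same support, and by convexity the same signs. Along the line through two distinct minimizers, the residual and group norms stay fixed until a coordinate vanishes. That would give a minimizer with smaller support, a contradiction.

*The event $\mathcal E_M$.* With probability at least $1-n^{-A}/2$, the quantities $\|X\|$, $\|\mathbf y\|$ and $1/\|\mathbf y\|$ are at most $n^C$. Comparison with $\mathbf w=0$ gives
$$\|\hat{\mathbf u}\|\le\|\mathbf y\|,\qquad\|\hat{\mathbf w}_g\|_1^p\le\|\mathbf y\|^2/\lambda. \tag{6}$$
Either $\|\hat{\mathbf u}\|\ge\|\mathbf y\|/2$ or $\|\hat{\mathbf w}\|\ge\|\mathbf y\|/(2\|X\|)$. In the second case some group has norm at least $n^{-C}$, and (5) gives $\|\hat{\mathbf u}\|\ge n^{-C}$. So $\mathcal E_M$ holds for some $M=n^{C}$.

*The representation.* Take $\mathbf z$ from Lemma 1 and $\tau=\hat r/\omega$. Then $\mathbf w^*+\tau\mathbf z=\hat{\mathbf w}+\tau X^\top\hat{\mathbf u}/\|\hat{\mathbf u}\|$, so (5) gives (2).

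Lemma 1 gives (d). It also reduces (a)–(c) to the case of a standard Gaussian $\mathbf z$, with failure probability an arbitrarily large inverse power of $n$. Part (a) is then a union bound.

For (b), use the grid of thresholds at which $d_g\psi(t)$ is an integer. Apply Bernstein's inequality to the count between each pair of grid points. A single cell holds $O(\log n)$ points, which handles all other thresholds.

For (c), choose one grid point and one sign for each group, with expected counts summing to an integer $I$. There are at most $2^m\binom{I+m}{m}\le e^{C\ell}$ choices. Apply Bernstein's inequality to each signed sum and take a union bound, also over $I\le n$. By monotonicity, $|\xi_g(t)|$ exceeds its larger value at the two neighboring grid points by at most $1$. This extends (c) to all thresholds. ∎

Under (A1), $\ell=o(s+I)$ uniformly in $I$. So (c) implies
$$\sum_g|F_g-\Lambda_g|=o(s+\Lambda). \tag{7}$$

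### Proof to Lemma 3

Part (a) follows from Chernoff's bound for the hypergeometric law and a union bound.

As in Huang and Liu (2015), we compare with a Bernoulli model. Fix one group $g$, and let each feature join it independently with probability $1/m$. The likelihood ratio of the uniform model to this model, at the outcome $g\cap S=J$, is
$$\frac{\mathbb P(\operatorname{Bin}(n-s,1/m)=d-|J|)}{\mathbb P(\operatorname{Bin}(n,1/m)=d)}.$$
Since $k=o(d)$, Stirling's formula shows that this ratio is at most $1+o(1)$ for all $J$. It is at least $\exp(-C-C(|J|-k)^2/d)$ when $|J|\le2k$.

In the Bernoulli model, $G_g$ is a sum of independent centered terms of size $O(k^{-1/2})$, with total variance $1-1/m$. It is therefore asymptotically standard Gaussian, with bounded exponential moments of each fixed order. The upper bound on the ratio transfers both facts to the uniform model.

Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) state that such a sum satisfies
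$$\mathbb P(\pm G_g>x)=e^{-(1+o(1))x^2/2}\qquad\text{when }x\to\infty,\ x=o(\sqrt k). \tag{8}$$
The event $|k_g-k|>3x\sqrt k$ has probability at most $2e^{-3x^2}$. Off this event the likelihood ratio is $e^{o(x^2)}$. So (8) holds in the uniform model too.

The coordinates of a uniformly permuted vector are negatively associated, and so are their sums over disjoint blocks (Joag-Dev and Proschan, 1983). Hence the number of $G_g$ in a given half-line has variance at most its mean. Chebyshev's inequality gives weak convergence of the empirical distribution, and the exponential moments upgrade this to (b).

A half-line is also occupied with high probability if its expected count diverges, and empty if that count tends to $0$. Together with (8) and $\log m\le k$, this gives (c). ∎

### Proof to Lemma 4

Take a geometric grid from $n^{-B_1}$ to $n^{B_1}$ with ratio at most $1+\eta$, where $\eta=n^{-B_2}$. We choose $B_1$, then $B_2$, then $B$ large in terms of $c$. With high probability Lemma 2 holds at all grid points, and $\|X\|,\|\mathbf y\|,1/\|\mathbf y\|\le n^{C(c)}$.

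At $\lambda=n^{B_1}$, (2) and (6) give $\|\hat{\mathbf w}\|_\infty\le\tau/n$. So $H_g(t_g+1/n)=0$ for all $g$. Lemma 2(c) gives $\sum_gd_g\psi(t_g+1/n)=o(s)$, and hence $\Lambda=o(s)$.

At $\lambda=n^{-B_1}$ we claim that $F>sL/c$. Put $l=\lfloor s+sL/c\rfloor\le N/2$. The distance from $\boldsymbol\epsilon$ to the span of $l$ given columns is below $n^{-2}$ with probability at most $n^{-2(N-l)}\le n^{-2l}$. So with high probability it is at least $n^{-2}$ for every set of $l$ columns. If $F\le sL/c$, this gives $\|\hat{\mathbf u}\|\ge n^{-2}$. Then (6) yields $t_g\le n^2\sqrt\lambda\,\|\mathbf y\|\le1$ for all $g$. By (7), $F\asymp n$, a contradiction.

Let $\lambda<\lambda'$ be neighbors, with objectives $Q,Q'$ and solutions $\mathbf w,\mathbf w'$. Then
$$Q(\mathbf w')\le Q'(\mathbf w')\le Q'(\mathbf w)\le Q(\mathbf w)+\eta\|\mathbf y\|^2/2 .$$
Optimality of $\mathbf w$ gives $Q(\mathbf w')-Q(\mathbf w)\ge\frac12\|X(\mathbf w'-\mathbf w)\|^2$. So the residuals differ by at most $\sqrt\eta\,\|\mathbf y\|$.

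By (5), $t_g=\|X_g^\top\hat{\mathbf u}\|_\infty/\|\hat{\mathbf u}\|$, and we have seen that $\|\hat{\mathbf u}\|\ge n^{-C(c,B_1)}$. For large $B_2$, each $t_g$ therefore moves by at most $1/n$ between neighbors, and $\Lambda$ moves by at most $1$. Some grid point has $|\Lambda-F_0|\le1$, and $F\sim F_0$ there by (7). The rule that minimizes $|F-F_0|$ proves the lemma. ∎

### Proofs to Theorems 5 and 6

Steps 1–3 are common to both theorems and hold for all $p\in(1,2]$. Put
$$\alpha=p-1,\quad \mu=\frac{\|\mathbf w^*\|_1}{m},\quad \nu=\sqrt{\frac m{s_e}},\quad q_g=\frac{\|\mathbf w_g^*\|_1}{\mu},\quad \hat q_g=\frac{\|\hat{\mathbf w}_g\|_1}{\mu},\quad T=\frac{\lambda\mu^\alpha}{\|\hat{\mathbf u}\|}.$$
Then $t_g=T\hat q_g^{\,\alpha}$, $\gamma=2L\nu$ and $q_g=1+\nu G_g$, where $G_g$ is as in Lemma 3 with $\mathbf b=|\mathbf w^*|$.

We work on the events of Lemma 3. Conditionally on the groups, we apply Lemma 2 to all candidate values of $\lambda$ by a union bound. All estimates below are uniform in $g$. We have
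$$L\asymp\log n,\quad L\le k,\quad d=ke^L,\quad d_g\sim d,\quad \nu\asymp k^{-1/2},\quad c/2\le q_g\le2/c.$$
By (7) and (A4), $\Lambda\sim F$ and $\sum_g|F_g-\Lambda_g|=o(F)$.

**Step 1: the noise level.** Fix $C_1$ with $\|\mathbf z\|_\infty\le C_1\sqrt L$. Lemma 2(b) gives $H_g(t)\le2d_g\psi(t)+CL$, and (4) gives $\psi(t+x)\le\psi(t)e^{-x^2/2}$ for $x\ge0$. Integrating up to $C_1\sqrt L$, we get
$$U_g(t):=\sum_{j\in g\setminus S}(|z_j|-t)_+\le C(d_g\psi(t)+L^{3/2}),\qquad \sum_{j\in g\setminus S}(|z_j|-t)_+^2\le C(d_g\psi(t)+L^2).$$
Hence $\|\hat{\mathbf w}_{S^c}\|^2\le C\tau^2(\Lambda+mL^2)\le C\tau^2sL$.

We claim that $|\hat w_j-w_j^*|\le C\tau\sqrt L$ on $S$. If $w_{\min}\le4C_1\tau\sqrt L$, this follows from $|\hat w_j-w_j^*|\le\max(|w_j^*|,\tau|z_j|)$.

Suppose instead that $w_{\min}>4C_1\tau\sqrt L$. Some group contains a false positive, and that group has $t_g<C_1\sqrt L$. Its true features satisfy $|\hat w_j|\ge w_{\min}/2$, so it has $\hat q_g\ge c/4$. Thus $T\le C\sqrt L$. Any group with $t_g\ge C_1\sqrt L$ has no false positives, so it has $\hat q_g\le C$. Therefore $t_g\le C\sqrt L$ for every group, and (2) gives the claim.

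Now (2) yields $N\tau^2\le1+C\tau^2sL$. For large $C_0$ this gives $\tau^2\le2/N$, so $\tau=o(w_{\min}/L^2)$. The second case is therefore the one that occurs, and all true features are selected with their correct signs.

**Step 2: the thresholds.** Summing (2) over a group gives
$$\hat q_g=q_g+\frac\tau\mu\big(\zeta_g-k_gt_g+U_g(t_g)\big),\qquad\frac\tau\mu=o\Big(\frac1{kL^2}\Big). \tag{9}$$
Consequently
$$-o(1/L)\le\hat q_g-q_g\le o(1/L)\Big(1+\frac{\Lambda_g}{kL}\Big).$$
Put $\Lambda_g^0=d\,\psi(Tq_g^\alpha)$. By (4) and $T=O(\sqrt L)$,
$$\Lambda_g\le(1+o(1))\Lambda_g^0\ \text{ for all }g,\qquad\Lambda_g\sim\Lambda_g^0\ \text{ whenever }\Lambda_g=O(kL). \tag{10}$$
At least half of the groups have $\Lambda_g\le2\Lambda/m=O(kL)$, and more than half have $|G_g|\le1$. Let $g_1$ have both properties. Then $q_{g_1}\to1$ and $\Lambda_{g_1}^0=O(kL)$. So (4) gives
$$T^2\ge(2-o(1))L. \tag{11}$$

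**Step 3: a finer expansion when $\theta=O(1)$.** Here $\log m=o(k)$, so Lemma 3(c) gives $q_g=1+O(1/L)$. All $\Lambda_g^0$ are then within a constant factor of $\Lambda_{g_1}^0$. By (10), $\Lambda_g\sim\Lambda_g^0\asymp F/m$. It follows that $\hat q_g\to1$ and $t_g\sim T\sim\sqrt{2L}$.

Choose a group $g_*$ with $G_{g_*}\to0$, and mark its quantities by $*$. For $t\ge\min(t_g,t_*)$ we have $d\psi(t)=O(kL)$. Lemmas 2(b) and 3(a) then give
$$H_g(t)=O(kL),\qquad|H_g(t)-H_*(t)|=O(L\sqrt k).$$
Recall that $U_g(t)=\int_t^\infty H_g$, that $H_g$ vanishes beyond $C_1\sqrt L$, and that $|\zeta_g|+|k_g-k_*|=O(\sqrt{kL})$. So the brackets in (9) for $g$ and $g_*$ differ by
$$O\big(L^{3/2}\sqrt k+kL|t_g-t_*|\big)=O\big(L^{3/2}\sqrt k+kL^{3/2}|\hat q_g-\hat q_*|\big).$$
Subtracting the two equations gives $\hat q_g-\hat q_*=\nu\,(G_g+o(1+|G_g|))$. By (4),
$$\log\frac{\psi(t_g)}{\psi(t_*)}=-\alpha\gamma\,\big(G_g+o(1+|G_g|)\big). \tag{12}$$
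Put $\bar\Lambda=(d-k)\psi(t_*)$, and note that $d_g=(d-k)(1+o(\nu))$. Since $\gamma\to0$, averaging over the groups with Lemma 3(b) gives $\bar\Lambda\sim F/m$.

**Theorem 5(i).** Let $\alpha=1$. Both $F_g/\Lambda_g$ and $k_g/k$ equal $1+O(\sqrt{L/k})$, which is $1+o(\theta)$. By (12),
$$K_g=(1+o(\theta))\big(k+\bar\Lambda e^{-\gamma G_g}\big).$$
The extreme values of $\gamma G_g$ are $\pm(1+o(1))\theta$. Hence
$$\log\rho=\int_{-\theta}^{\theta}\frac{\bar\Lambda e^x}{k+\bar\Lambda e^x}\,dx+o(\theta).$$
The integral has order $\theta$. Replacing $\bar\Lambda$ by $F/m$ changes it by a factor $1+o(1)$, which gives (i).

**Theorem 5(ii).** By (4) and (11), there is a constant $c'>0$ such that
$$\Lambda_{g'}^0\le\Lambda_g^0\,e^{-c'\gamma(G_{g'}-G_g)}\qquad\text{whenever }G_g\le G_{g'}. \tag{13}$$
Choose $x\to\infty$ with $x=o(\sqrt{\log m})$ and $\gamma x\to\infty$. By Lemma 3, some group has $G_g\le-2x$, and only $o(m)$ groups have $G_g<-x$.

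Suppose that $\max_g\Lambda_g=O(\Lambda/m)$ along a subsequence. By (10) and (13), every group with $G_g\ge-x$ has $\Lambda_g=o(\Lambda/m)$. The other $o(m)$ groups contribute $o(\Lambda)$ in total. So $\Lambda=o(\Lambda)$, a contradiction.

Thus $\max_g\Lambda_g\gg F/m$, and Lemma 2(b) gives $\max_gF_g\gg F/m$. Since $\min_gK_g\le(s+F)/m=O(F/m)$, we get $\rho\to\infty$.

**Theorem 5(iii).** Now $\nu=O(1/L)$, so $\log m=o(k)$ and $q_g\to1$ uniformly. Some group has $\Lambda_g\ge\Lambda/m\ge ck/2$. By (10) and (4), $T^2\le(2+o(1))L$. Together with (11), this gives
$$\Lambda_g^0=d\,\psi(T)\,e^{-(1+o(1))\gamma G_g}.$$
The group $g_1$ shows that $d\psi(T)=O(kL)$. So $\Lambda_g\sim\Lambda_g^0$ on every bounded range of $G_g$.

Outside a large bounded range, the upper bound in (10) and Lemma 3(b) make the total contribution an arbitrarily small multiple of $md\psi(T)$. Therefore $\Lambda\sim md\,\psi(T)e^{\gamma_0^2/2}$. This proves the stated limit for $m\Lambda_g/\Lambda$, and (7) transfers it to $mF_g/F$.

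**Theorem 5(iv).** Fix $x$ with $\mathbb P(G<-x)<\delta$. A positive fraction of the groups have $G_g\le-x-1$, so one of them has $\Lambda_g=O(\Lambda/m)$. By (10), (13) and $\gamma\to\infty$, every group with $G_g\ge-x$ has $\Lambda_g=o(\Lambda/m)$. By (7), these groups together contain $o(F)$ false positives. The remaining groups have the smallest values of $\|\mathbf w_g^*\|_1$, and there are fewer than $\delta m$ of them.

**Theorem 6.** Step 3 applies, with $\bar\Lambda\asymp k$, $L=o(\sqrt k)$ and $\gamma\max_g|G_g|\to0$. Put $\Delta=\sqrt k\,(1+\alpha L)$, and let $t_0$ be $t_*$ rounded to a multiple of $1/n$. Linearizing (12) gives
$$\Lambda_g=\bar\Lambda-\alpha\gamma\bar\Lambda G_g+o\big(\Delta(1+|G_g|)\big),\qquad d\,|\psi(t_g)-\psi(t_0)|=O\big(\Delta(1+|G_g|)\big).$$
Since $L=o(\Delta)$, Lemma 2(b) gives $\xi_g(t_g)-\xi_g(t_0)=o(\Delta(1+|G_g|))$. From $K_g=k_g+\Lambda_g+\xi_g(t_g)$ we obtain
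$$K_g-k-\bar\Lambda=\xi_g(t_0)+(k_g-k)-\alpha\gamma\bar\Lambda G_g+o\big(\Delta(1+|G_g|)\big). \tag{14}$$

Apply Lemma 3(b), with $f(x)=x^2$, to the vectors $\mathbf 1_S$ and $|\mathbf w^*|/w_{\min}$ and to their sum. Polarization gives
$$\sum_g(k_g-k)^2\sim s,\qquad\sum_gG_g^2\sim m,\qquad\sum_g(k_g-k)G_g\sim m/\nu .$$
Also $\sum_g(k_g-k)=\sum_gG_g=0$.

Next we show that
$$\sum_g\xi_g(t_0)^2=F+o(s),\qquad\sum_gb_g\xi_g(t_0)=o(s) \tag{15}$$
for each of the three weight sequences $b_g=\sqrt k$, $b_g=k_g-k$ and $b_g=\sqrt k\,G_g$. These satisfy $\max_g|b_g|\le k$ and $\sum_gb_g^2=O(s)$.

Condition on the groups and fix $\varepsilon\in(0,1)$. Let $\mathbf z$ be standard Gaussian, and fix $t$ with $d\psi(t)\asymp k$. The $\xi_g(t)$ are independent centered binomials with variance $(1+o(1))d\psi(t)$.

- By Bernstein's inequality, each weighted sum exceeds $\varepsilon s$ in absolute value with probability at most $2e^{-\varepsilon^2m/C}$.
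- Except with probability $2me^{-k/C}$, all $|\xi_g(t)|$ are at most $k$.
- Truncated at that level, the variables $\xi_g(t)^2/k$ are uniformly subexponential, and their means change by $o(1)$. So the truncated sum of squares is within $\varepsilon s$ of $md\psi(t)$, except with probability $2e^{-\varepsilon^2m/C}$.

Since $m,k\gg\log n$, these probabilities are smaller than any inverse power of $n$. Take a union bound over the $O(n)$ relevant multiples $t$ of $1/n$, apply Lemma 2(d), and let $\varepsilon\to0$ slowly. This proves (15).

Finally, center (14), square, and sum over $g$. Using $\gamma=2L\nu$, $\bar\Lambda\sim F/m$ and $\nu^2=m/s_e$, we get
$$\sum_g\Big(K_g-\frac Km\Big)^2=F+s-4\alpha LF+\frac{4\alpha^2L^2F^2}{s_e}+o(m\Delta^2).$$
As $K=s+F$, the main term equals $K-s_e+(2\alpha LF-s_e)^2/s_e$. Since $K-s_e\ge F\asymp s$, it has order $s(1+\alpha L)^2=m\Delta^2$. The error term is therefore negligible. ∎
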